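\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dW}{d_{W^1}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The sharp Wasserstein bound in the free law of rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, uniformly in all parameters, the order of the $1$-Wasserstein distance between a free convolution of Bernoulli distributions with success probabilities $p_1,\dots,p_n$ and the free Poisson distribution with intensity $\lambda=\sum_kp_k>0$. The distance lies between $1/\sqrt8$ and $8/(3\pi)$ times $\lambda^{-1/2}\sum_kp_k^2$, and the upper constant is the best possible. When $\sum_kp_k^2$ and $\max_kp_k$ are both $o(\lambda)$, the distance is asymptotic to $4/(3\pi)$ times the same quantity. These results improve the bound $3\sum_kp_k^{3/2}$ of Gaxiola and Jaramillo and settle their question about the exponent. The upper bounds come from a continuous interpolation whose speed is controlled by the Nevanlinna counting function of a subordination function.
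\end{abstract}

\maketitle

\section{Introduction}

A sum of many free projections of small trace has approximately a free Poisson, or Marchenko--Pastur, distribution. This is the free law of rare events. As in the classical theory, one would like to know how the error depends on the traces $p_1,\dots,p_n$ of the projections.\\

\noindent This paper answers that question for the $1$-Wasserstein distance. Writing $\lambda=\sum_kp_k$, we show that the error is always of order $\lambda^{-1/2}\sum_kp_k^2$, and we find the optimal constant in the upper bound. We also find the exact asymptotic constant when $\sum_kp_k^2$ and $\max_kp_k$ are negligible with respect to $\lambda$.\\

\noindent Comparing each Bernoulli factor separately with a free Poisson factor cannot give this order, since a single comparison already costs a multiple of $p_k^{3/2}$. The smoothing produced by the other factors has to be used. We lower the largest success probabilities continuously and transfer the lost intensity to a free Poisson factor. Green's formula bounds the speed of this path in terms of the points at which a shifted subordination function is purely imaginary, and these points can be analyzed algebraically. The uniform lower bound has a separate proof, based on convex order and four moments.\\

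\noindent\textit{Historical Overview}\\
For classically independent summands, Le Cam \cite{LeCam} bounded the total variation error by a multiple of $\sum_kp_k^2$. Barbour and Hall \cite{BH} found its order for all values of the parameters, and Deheuvels and Pfeifer \cite{DP} studied its exact asymptotics. In the Wasserstein distance, the Stein factors of Barbour and Xia \cite{BX} give an upper bound of order $\min\{1,\lambda^{-1/2}\}\sum_kp_k^2$.\\

\noindent The free Poisson limit theorem goes back to Voiculescu \cite{V86}. Convergence of densities was studied by Kargin \cite{Kargin} and by Bercovici, Wang and Zhong \cite{BWZ}. Chistyakov and G\"otze \cite{CG} estimated the distance from free convolution powers to the class of freely infinitely divisible laws, and Jaramillo and V\'azquez-Becerra \cite{JV} compared certain infinitely divisible laws in the Wasserstein distance. The closest work to ours is that of Gaxiola and Jaramillo \cite{GJ}, whose main theorem covers the tensor, Boolean and free convolutions. For Bernoulli distributions $\beta_{p_k}$ and the free Poisson distribution $\Pi_\lambda$, it states that
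\begin{equation}\label{eq:GJ}
\dW(\beta_{p_1}\boxplus\cdots\boxplus\beta_{p_n},\Pi_\lambda)\le3\sum_{k=1}^np_k^{3/2}.
\end{equation}
This is the best earlier estimate for this distance that we know of, and \cite[Remark 3.2]{GJ} asks whether the exponent can be raised to $2$. We show that it can when $\lambda$ is bounded away from zero, and that it cannot with a constant valid for all $\lambda$. For $p_k=\lambda/n$ with $\lambda$ fixed, \eqref{eq:GJ} gives $3\lambda^{3/2}/\sqrt n$, whereas we prove that the error is asymptotic to $4\lambda^{3/2}/(3\pi n)$.\\

\noindent Several of our tools have a history. Differentiating a free convolution along a path by means of its $R$-transform goes back to \cite{V86}; versions involving subordination appear in the work of Belinschi and Shlyakhtenko \cite{BS} and of Soong \cite{Soong}. The convex order comparison that we use is a special case of \cite[Theorem 1.1]{Soong}, although we include a direct proof. Our use of Green's formula is a half-plane version of Stanton's formula \cite{Stanton}.\\

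\noindent Section \ref{sec:prelim} fixes the notation and recalls the facts we need. Section \ref{sec:main} states the two-sided estimate (Theorem \ref{thm:main}), the asymptotic formula (Theorem \ref{thm:asymp}) and two consequences. Their proofs occupy Section \ref{sec:proofs}, except for three lemmas on an explicit integral, which are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\mathcal P_c(\R)$ for the compactly supported probability measures on $\R$, $\C^+$ for the open upper half-plane, and $x_+=\max\{x,0\}$. Background on free independence can be found in \cite{NS}.

\subsection{Non-commutative Kantorovich--Rubinstein distance}
Following Biane and Voiculescu \cite{BV}, for $\gamma,\rho\in\mathcal P_c(\R)$ we let $\dW(\gamma,\rho)$ be the infimum of $\tau[|a-b|]$ over self-adjoint elements $a,b$ of tracial $C^*$-probability spaces with distributions $\gamma,\rho$. This is the distance used in \cite{GJ}. It agrees with the classical one:
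\begin{equation}\label{eq:cdf}
\dW(\gamma,\rho)=\int_\R\big|\gamma(-\infty,x]-\rho(-\infty,x]\big|\,dx.
\end{equation}
Indeed, classical couplings give the inequality $\le$. Conversely, for a real polynomial $f$ with $|f'|\le1$ on an interval containing the spectra of $a$ and $b$,
\[
|\tau[f(b)]-\tau[f(a)]|=\Big|\int_0^1\tau\big[f'(a+t(b-a))(b-a)\big]\,dt\Big|\le\tau[|b-a|].
\]
Polynomial approximation and Kantorovich--Rubinstein duality then give $\ge$.

\subsection{Convolutions, cumulants and subordination}
For $\gamma\in\mathcal P_c(\R)$, set $G_\gamma(z)=\int(z-x)^{-1}\gamma(dx)$ and $F_\gamma=1/G_\gamma$. Then $\Im F_\gamma(z)\ge\Im z$ on $\C^+$. Near infinity, $G_\gamma$ has the inverse $w\mapsto1/w+R_\gamma(w)$, where $R_\gamma(w)=\sum_{r\ge1}\kappa_r[\gamma]w^{r-1}$ and the $\kappa_r$ are the free cumulants. These are additive under the free convolution $\boxplus$. The central moments of orders two, three and four are $\kappa_2$, $\kappa_3$ and $\kappa_4+2\kappa_2^2$.\\

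\noindent We use the subordination theorem in the following form; see \cite{Biane} and \cite[Theorem 4.1]{BB}. If $\nu=\gamma\boxplus\rho$, there is an analytic map $\omega:\C^+\to\C^+$ with
\begin{equation}\label{eq:subord}
G_\nu=G_\gamma\circ\omega,\qquad\Im\omega(z)\ge\Im z.
\end{equation}
For compactly supported measures it follows that, for large $|z|$,
\begin{equation}\label{eq:omegaR}
\omega(z)=F_\nu(z)+R_\gamma(G_\nu(z))=z+O(1).
\end{equation}

\subsection{Bernoulli and free Poisson distributions}
The Bernoulli distribution $\beta_p=(1-p)\delta_0+p\delta_1$ has Cauchy transform $G_{\beta_p}(z)=(z-1+p)/(z(z-1))$ and free cumulants
\begin{equation}\label{eq:cumulants}
\kappa_1=p,\quad\kappa_2=p-p^2,\quad\kappa_3=p-3p^2+2p^3,\quad\kappa_4=p-6p^2+10p^3-5p^4.
\end{equation}
The free Poisson distribution $\Pi_\lambda$ is defined by $R_{\Pi_\lambda}(w)=\lambda/(1-w)$. Explicitly,
\begin{equation}\label{eq:MP}
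\Pi_\lambda(dx)=(1-\lambda)_+\delta_0(dx)+\frac{1}{2\pi x}\sqrt{\big(4\lambda-(x-1-\lambda)^2\big)_+}\,dx.
\end{equation}

\section{Main results}\label{sec:main}

Let $p_1,\dots,p_n\in[0,1]$, not all zero, and put
\[
\mu:=\beta_{p_1}\boxplus\cdots\boxplus\beta_{p_n},\qquad\lambda_r:=\sum_{k=1}^np_k^r,\qquad\lambda:=\lambda_1,\qquad p_{\max}:=\max_kp_k.
\]

\subsection{Free law of rare events}
The first result has no restriction on $n$, on $\lambda$, or on the size of the success probabilities.

\begin{theorem}\label{thm:main}
We have
\begin{equation}\label{eq:main}
\frac1{\sqrt8}\,\frac{\lambda_2}{\sqrt\lambda}\le\dW(\mu,\Pi_\lambda)\le\frac8{3\pi}\,\frac{\lambda_2}{\sqrt\lambda}.
\end{equation}
The constant $8/(3\pi)$ cannot be decreased.
\end{theorem}

When the events are rare and none of them carries a fixed fraction of the intensity, the error is asymptotically one half of the upper bound.

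\begin{theorem}\label{thm:asymp}
If $\lambda>\lambda_2+2p_{\max}$, then
\begin{equation}\label{eq:refined}
\dW(\mu,\Pi_\lambda)\le\frac4{3\pi}\,\frac{\lambda_2}{\sqrt{\lambda-\lambda_2-2p_{\max}}}.
\end{equation}
Moreover, along any sequence of parameter vectors with $(\lambda_2+p_{\max})/\lambda\to0$,
\begin{equation}\label{eq:asymp}
\dW(\mu,\Pi_\lambda)=\Big(\frac4{3\pi}+o(1)\Big)\frac{\lambda_2}{\sqrt\lambda}.
\end{equation}
Here $\lambda$ may vary along the sequence, and may tend to zero or to infinity.
\end{theorem}

\begin{remark}
The best constant in the lower bound of \eqref{eq:main} therefore lies between $1/\sqrt8\approx0.354$ and $4/(3\pi)\approx0.424$. We do not determine it.
\end{remark}

\begin{remark}
The Boolean estimate in \cite[Theorem 3.1]{GJ}, with right-hand side $2\lambda_2/(1+\lambda)$, already has the right order. By \cite[Lemma A.1]{GJ}, the Boolean convolution of the $\beta_{p_k}$ is supported in $[0,1+\lambda]$, where $f(x)=x(1+\lambda-x)/(1+\lambda)$ is $1$-Lipschitz. This convolution has mean $\lambda$ and variance $\lambda-\lambda_2$, so the integral of $f$ against it is $\lambda_2/(1+\lambda)$. On the other hand, $f$ vanishes on the support $\{0,1+\lambda\}$ of the Boolean Poisson distribution. The Boolean error is thus at least $\lambda_2/(1+\lambda)$.
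\end{remark}

\subsection{The exponent and non-Bernoulli summands}
The next statement answers the question in \cite[Remark 3.2]{GJ}.

\begin{corollary}\label{cor:exponent}
If $\lambda\ge\lambda_*>0$, then
\[
\dW(\mu,\Pi_\lambda)\le\frac{8}{3\pi\sqrt{\lambda_*}}\sum_{k=1}^np_k^2.
\]
Without a restriction on $\lambda$, the smallest constant that can replace $3$ in \eqref{eq:GJ} is $8/(3\pi)$, and no bound $c\sum_kp_k^\alpha$ with $\alpha>3/2$ and $c$ independent of the parameters is valid.
\end{corollary}

Theorem \ref{thm:main} also improves the free part of \cite[Corollary 3.3]{GJ}.

\begin{corollary}\label{cor:general}
Let $\mu_1,\dots,\mu_n\in\mathcal P_c(\R)$ and $p_k:=\mu_k[\{1\}]$, and assume $\lambda>0$. Then
\[
\dW(\mu_1\boxplus\cdots\boxplus\mu_n,\Pi_\lambda)\le\frac8{3\pi}\,\frac{\lambda_2}{\sqrt\lambda}+\sum_{k=1}^n\int_{\R\setminus\{0,1\}}|x|\,\mu_k(dx).
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

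In the proofs of the two theorems we discard the vanishing parameters and assume $p_1\ge\cdots\ge p_n>0$. Set
\[
\phi(x):=\Pi_\lambda(-\infty,x]-\mu(-\infty,x],\qquad H(z):=\int_\R\frac{\phi(x)}{z-x}\,dx.
\]
Integration by parts gives $H'=G_{\Pi_\lambda}-G_\mu$. Since $-\pi^{-1}\Im H$ is the Poisson integral of $\phi$, formula \eqref{eq:cdf} yields
\begin{equation}\label{eq:WH}
\dW(\mu,\Pi_\lambda)=\int_\R|\phi(x)|\,dx=\sup_{y>0}\frac1\pi\int_\R|\Im H(x+iy)|\,dx.
\end{equation}
For $t\ge0$ and $0<q<1$ we abbreviate
\begin{equation}\label{eq:ACP}
A:=t^2+q,\qquad C:=t^2+q^2,\qquad P:=t^2+2q-1,
\end{equation}
and we note that
\begin{equation}\label{eq:ACPid}
C-P=(1-q)^2,\qquad A^2=C+t^2P,\qquad qP=C-(1-q)A.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Steps I--IV prove the upper bound, Step V its optimality, and Step VI the lower bound.\\

\noindent\textit{Step I}\\
We construct the interpolation. For $0\le q\le p_1$, let
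\[
q_j:=\min\{p_j,q\},\qquad s:=\sum_{j=1}^n(p_j-q_j),\qquad n_q:=\#\{j:p_j>q\},
\]
and
\[
\nu_q:=\beta_{q_1}\boxplus\cdots\boxplus\beta_{q_n}\boxplus\Pi_s.
\]
Thus $q_1=q$, $\nu_0=\Pi_\lambda$, $\nu_{p_1}=\mu$, and $\int_0^{p_1}n_q\,q\,dq=\lambda_2/2$. For $0<q<p_1$, let $\omega_j$ be the subordination function \eqref{eq:subord} of $\nu_q$ with respect to the factor $\beta_{q_j}$. Define
\[
\xi_q:=\omega_1-1,\qquad L_q(\xi):=\log\Big(1-\frac q{\xi^2}\Big)=\int_0^{\sqrt q}\Big(\frac1{\xi+a}-\frac1{\xi-a}\Big)da,
\]
with the principal logarithm. The function $L_q$ is analytic on $\C^+$, and $|L_q(\xi)|\le2/\Im\xi$. We claim that
\begin{equation}\label{eq:flow}
H(z)=\int_0^{p_1}n_q\,L_q(\xi_q(z))\,dq,\qquad z\in\C^+.
\end{equation}

The supports of the $\nu_q$ are uniformly bounded, so we may first work with $|z|$ large, uniformly in $q$. Write $G=G_{\nu_q}$ and $\omega=\omega_1$, and let $q\notin\{p_1,\dots,p_n\}$. Differentiating $z=1/G+R_{\nu_q}(G)$ in $q$ and in $z$ gives
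\[
\partial_qG=-(\partial_qR_{\nu_q})(G)\,G'=-n_q\Big((\partial_qR_{\beta_q})(G)-\frac1{1-G}\Big)G'.
\]
Next we differentiate $G_{\beta_q}(1/w+R_{\beta_q}(w))=w$ in $q$. By \eqref{eq:omegaR} and the identity $G'=G_{\beta_q}'(\omega)\omega'$, this gives
\[
(\partial_qR_{\beta_q})(G)\,G'=\Big(\frac1\omega-\frac1{\omega-1}\Big)\omega'.
\]
Since $1-G=((\omega-1)^2-q)/(\omega(\omega-1))$, we obtain
\[
\partial_qG=-n_q\,\partial_z\log\frac{\omega(1-G)}{\omega-1}=-n_q\,\partial_zL_q(\xi_q(z)).
\]
After integration in $q$, the two sides of \eqref{eq:flow} have the same derivative for large $|z|$. Both vanish at infinity, so they agree there. By \eqref{eq:omegaR} and Vitali's theorem, $\xi_q(z)$ is continuous in $q$ for each $z\in\C^+$, and $|L_q(\xi_q(z))|\le2/\Im z$. Hence both sides are analytic on $\C^+$, which proves \eqref{eq:flow}.\\

\noindent\textit{Step II}\\
We introduce the counting function
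\[
\mathcal N_q(t):=\sum_{z\in\C^+:\ \xi_q(z)=it}\Im z,\qquad t>0,
\]
in which each solution is counted once, and we show that
\begin{equation}\label{eq:green}
\dW(\mu,\Pi_\lambda)\le\frac4\pi\int_0^{p_1}n_q\,q\int_0^\infty\frac{\mathcal N_q(t)}{tA}\,dt\,dq.
\end{equation}

Fix $q$. The harmonic function $\Im L_q$ vanishes in $\C^+$ exactly on the imaginary axis, where its gradient has length $|L_q'(it)|=2q/(tA)$. The distributional Laplacian of $|\Im L_q|$ is therefore the measure $4q\,dt/(tA)$ on that axis. The function $u:=|\Im L_q\circ\xi_q|$ is subharmonic and locally Lipschitz, so the measure $\Delta u$ has no atoms. In particular, it does not charge the discrete set of critical points of $\xi_q$. Conformal invariance away from that set gives
\[
\int_{\C^+}\Im z\ \Delta u(dz)=4q\int_0^\infty\frac{\mathcal N_q(t)}{tA}\,dt.
\]
By \eqref{eq:omegaR}, $u(z)=O(|z|^{-2})$ at infinity. Thus $I(y):=\int_\R u(x+iy)\,dx$ is continuous on $(0,\infty)$ and tends to zero as $y\to\infty$. Test $\Delta u$ against $\psi(y)\chi(x/R)$, where $\psi\in C_c^\infty(0,\infty)$ and $\chi$ is a smooth cutoff equal to $1$ near zero. Letting $R\to\infty$ shows that $I''$ is the image of $\Delta u$ under $z\mapsto\Im z$. So $I$ is convex and vanishes at infinity, and therefore
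\[
I(y)=\int_{\C^+}(\Im z-y)_+\,\Delta u(dz)\le4q\int_0^\infty\frac{\mathcal N_q(t)}{tA}\,dt.
\]
Together with \eqref{eq:WH} and \eqref{eq:flow}, this proves \eqref{eq:green}.\\

\noindent\textit{Step III}\\
We now estimate the counting function. Define
\begin{equation}\label{eq:B}
B(q):=\sum_{j=2}^n\max\Big\{q_j^2,\ \frac{p_jq^2}{p_1}\Big\}.
\end{equation}
We claim that, for $0<q<p_1$ and $t>0$,
\begin{equation}\label{eq:counting}
\mathcal N_q(t)\le\frac tA\Big[t^2+2q-\lambda+\frac{P_+}C\min\{B(q),\lambda_2\}\Big]_+.
\end{equation}

For any $z\in\C^+$, set
\[
V:=F_{\nu_q}(z)-1,\qquad\zeta_j:=\omega_j(z)-1+q_j,\qquad\eta_j:=-\frac{q_j(1-q_j)}{\zeta_j}.
\]
All of these numbers lie in $\C^+$. The relation $F_{\nu_q}=F_{\beta_{q_j}}\circ\omega_j$ and the definition of $\eta_j$ give
\begin{equation}\label{eq:roots}
\zeta_j+\eta_j=V+2q_j,\qquad\zeta_j\eta_j=-q_j(1-q_j),
\end{equation}
so that $\omega_j-F_{\nu_q}=q_j-\eta_j$. By additivity of the $R$-transform, \eqref{eq:omegaR} and analytic continuation,
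\begin{equation}\label{eq:z}
z=1+\lambda+V+\frac sV-\sum_{j=1}^n\eta_j.
\end{equation}
Since $\eta_j$ is a positive multiple of $-\overline{\zeta_j}$, we have
\[
k_j:=\frac{\Im\eta_j}{\Im V}=\frac{|\eta_j|}{|\zeta_j|+|\eta_j|}\in(0,1).
\]

Suppose now that $\xi_q(z)=it$. Then $\zeta_1=q+it$, and \eqref{eq:roots} gives
\[
V=-\frac A{q+it},\qquad|\zeta_1|+|\eta_1|=\frac A{\sqrt C}=|V|,\qquad1-k_1=\frac CA.
\]
Put $b_j:=p_j-q_j+k_j|V|^2>0$. Taking imaginary parts in \eqref{eq:z}, and using the value of $k_1$, we find
\begin{equation}\label{eq:Imz}
\Im z=\frac tA\Big(|V|^2-\sum_{j=1}^nb_j\Big),\qquad|V|^2-b_1=t^2+2q-p_1.
\end{equation}
In particular, $\sum_jk_j<1$. We next prove that
\begin{equation}\label{eq:bj}
b_j\ge p_j-q_j^2\,\frac{P_+}C,\qquad1\le j\le n.
\end{equation}
For $a\in[0,q]$, let $\zeta,\eta$ be the roots of $X^2-(V+2a)X-a(1-a)$. The parallelogram law gives
\[
2(|\zeta|+|\eta|)^2=|V|^2+4a(1+\Re V)+\big|V^2+4a(1+V)\big|.
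\]
The right-hand side is convex in $a$ and equals $2|V|^2$ at both $a=0$ and $a=q$. Taking $a=q_j$, we get $|\zeta_j|+|\eta_j|\le|V|$, that is,
\[
k_j(1-k_j)|V|^2\ge q_j(1-q_j).
\]
Define $\alpha_j$ by $k_j|V|^2=q_j-\alpha_jq_j^2$, so that $b_j=p_j-\alpha_jq_j^2$. The last inequality becomes
\[
(1-\alpha_jq_j)^2\le|V|^2(1-\alpha_j).
\]
In particular $\alpha_j\le1$. If $\alpha_j>0$, then $0\le1-\alpha_jq\le1-\alpha_jq_j$, and \eqref{eq:ACPid} gives
\[
0\ge(1-\alpha_jq)^2-\frac{A^2}C(1-\alpha_j)=(q^2\alpha_j+t^2)\Big(\alpha_j-\frac PC\Big).
\]
Thus $\alpha_j\le P_+/C$ in all cases, which is \eqref{eq:bj}.

If the equation $\xi_q(z)=it$ has at most one solution, then \eqref{eq:counting} follows from \eqref{eq:Imz} and \eqref{eq:bj}, because $\sum_{j\ge2}q_j^2\le\min\{B(q),\lambda_2\}$.

Suppose that $z\ne\tilde z$ are two solutions, and mark with a tilde the quantities attached to $\tilde z$. The numbers $V,\zeta_1,\eta_1$ are the same for both. By \eqref{eq:roots}, so are the unordered pairs $\{\zeta_j,\eta_j\}$. By \eqref{eq:z}, there is an index $j\ge2$ with $\tilde\eta_j\ne\eta_j$. At such an index $\tilde\eta_j=\zeta_j$, and hence $k_j+\tilde k_j=1$. Since $\sum_i(k_i+\tilde k_i)<2$, there is exactly one such index. Three vectors whose coordinates each take at most two values cannot pairwise differ in exactly one coordinate, so there is no third solution. Now $b_j+\tilde b_j\ge|V|^2$ and $\tilde b_i=b_i$ for $i\ne j$. Hence \eqref{eq:Imz} and \eqref{eq:bj} give
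\begin{align*}
\frac At\,\mathcal N_q(t)&\le|V|^2-2\sum_{i\ne j}b_i\le|V|^2-b_1-\frac{p_j}{p_1}b_1-\sum_{i\ne1,j}b_i\\
&\le t^2+2q-\lambda+\frac{P_+}C\Big(\frac{p_jq^2}{p_1}+\sum_{i\ne1,j}q_i^2\Big).
\end{align*}
The expression in parentheses is at most $B(q)$ and at most $\lambda_2$. This proves \eqref{eq:counting}.\\

\noindent\textit{Step IV}\\
We insert \eqref{eq:counting} into \eqref{eq:green} and rescale the largest parameter to $1$. For $m\ge0$, $0<q<1$ and $b\in\R$, define
\begin{equation}\label{eq:J}
J_m(q,b):=\int_0^\infty\Big[P\Big(1+\frac bC\Big)-m\Big]_+\frac{dt}{A^2}.
\end{equation}
Let $\hat p_j=p_j/p_1$, $\hat q=q/p_1$ and $\hat t=t/\sqrt{p_1}$. Mark with a hat every quantity formed from these variables, and set $m=\hat\lambda-1\ge0$. Then $B(q)=p_1^2\hat B(\hat q)$ and $t^2+2q-\lambda=p_1(\hat P-m)$. Since $p_1\le1$,
\[
p_1\frac{P_+}C=\frac{(\hat t^2+2\hat q-1/p_1)_+}{\hat t^2/p_1+\hat q^2}\le\frac{\hat P_+}{\hat C}.
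\]
Consequently,
\[
\Big[t^2+2q-\lambda+\frac{P_+}CB(q)\Big]_+\le p_1\Big[\hat P\Big(1+\frac{\hat B(\hat q)}{\hat C}\Big)-m\Big]_+,
\]
both sides being zero when $\hat P\le0$. By \eqref{eq:green}, \eqref{eq:counting} and Lemma \ref{lem:comparison},
\[
\dW(\mu,\Pi_\lambda)\le\frac4\pi\,p_1^{3/2}\int_0^1\hat n_{\hat q}\,\hat q\,J_m\big(\hat q,\hat B(\hat q)\big)\,d\hat q\le\frac8{3\pi}\,p_1^{3/2}\,\frac{\hat\lambda_2}{\hat\lambda^{1/2}}=\frac8{3\pi}\,\frac{\lambda_2}{\sqrt\lambda}.
\]

\noindent\textit{Step V}\\
To see that the constant is optimal, take $n=1$ and $p_1=p$, so that $\lambda_2/\sqrt\lambda=p^{3/2}$. The measures $\beta_p$ and $\Pi_p$ have the same atom at zero. We use the test function $|x-1|$ and substitute $x=1+p+\sqrt p\,y$ in \eqref{eq:MP}. As $p\to0$,
\begin{equation}\label{eq:single}
\frac{\dW(\beta_p,\Pi_p)}{p^{3/2}}\ge\int_{-2}^2\frac{|y+\sqrt p|\sqrt{4-y^2}}{2\pi(1+p+\sqrt p\,y)}\,dy\longrightarrow\frac1{2\pi}\int_{-2}^2|y|\sqrt{4-y^2}\,dy=\frac8{3\pi}.
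\end{equation}

\noindent\textit{Step VI}\\
For the lower bound, consider
\[
D(a):=\int_\R(x-a)_+\,(\Pi_\lambda-\mu)(dx).
\]
We first check that $D\ge0$. Let $X_1,\dots,X_n$ be free elements of a tracial von Neumann algebra with distributions $\Pi_{p_1},\dots,\Pi_{p_n}$, and let $E_k$ be the support projection of $X_k$. By \eqref{eq:MP}, $\tau[E_k]=p_k$. Thus $X=\sum_kX_k$ and $S=\sum_kE_k$ have distributions $\Pi_\lambda$ and $\mu$. The element $Y_k=X_k-E_k$ is centered, and so is $Y_k(E_k-p_k)=(1-p_k)Y_k$. By freeness, $\tau[Y_kZ]=0$ for every alternating product $Z$ of the elements $E_j-p_j$, and hence for every $Z$ in the von Neumann algebra generated by the $E_j$. Taking for $Z$ the spectral projection of $S$ on $(a,\infty)$, we get
\[
\tau[(S-a)_+]=\tau[(S-a)Z]=\tau[(X-a)Z]\le\tau[(X-a)_+],
\]
as required.

The measures $\mu$ and $\Pi_\lambda$ have the same mean, so $D$ has compact support. Also $D'=\phi$ almost everywhere, and $\int f\,d(\Pi_\lambda-\mu)=\int f''D\,dx$ for every polynomial $f$. We apply this to $f(x)=(x-\lambda)^r$ for $r=2,3,4$ and use \eqref{eq:cumulants}. The case $r=2$ shows that $2D/\lambda_2$ is the density of a random variable $T$. With $c_r:=\lambda_r/\lambda_2$, the other two cases give
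\[
\E[T-\lambda]=1-\tfrac23c_3,\qquad\E[(T-\lambda)^2]=1-\tfrac53c_3+\tfrac56c_4+\tfrac23\lambda-\tfrac13\lambda_2.
\]
Therefore
\[
\operatorname{Var}[T]=\tfrac23\lambda-\big(\tfrac13\lambda_2+\tfrac49c_3^2+\tfrac13c_3-\tfrac56c_4\big)\le\tfrac23\lambda,
\]
because $\tfrac13\lambda_2+\tfrac49c_3^2\ge\tfrac13p_1^2+\tfrac49c_3^2\ge\tfrac12p_1c_3\ge\tfrac12c_4$ and $c_3\ge c_4$. A distribution with density bounded by $M$ has variance at least $1/(12M^2)$, since an interval of length $2v$ has mass at most $2Mv$. It follows that $2\max D/\lambda_2\ge(8\lambda)^{-1/2}$, and so
\[
\dW(\mu,\Pi_\lambda)=\int_\R|D'(x)|\,dx\ge2\max D\ge\frac{\lambda_2}{\sqrt{8\lambda}}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:asymp}}
Suppose that $\ell:=\lambda-\lambda_2-2p_1>0$. Since $P_+\le C$, the bound \eqref{eq:counting} gives $\mathcal N_q(t)\le t(t^2-\ell)_+/A$. By \eqref{eq:green} and $A\ge t^2$,
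\[
\dW(\mu,\Pi_\lambda)\le\frac4\pi\cdot\frac{\lambda_2}2\int_{\sqrt\ell}^\infty\frac{t^2-\ell}{t^4}\,dt=\frac4{3\pi}\,\frac{\lambda_2}{\sqrt\ell}.
\]
This proves \eqref{eq:refined} and the upper half of \eqref{eq:asymp}.

For the lower half, we use \eqref{eq:roots} and \eqref{eq:z}, which hold at every $z\in\C^+$. Put $r_j:=q_j-\eta_j$. By \eqref{eq:roots}, $r_j(r_j+V)=q_j(1+V)$, that is, $-\eta_j=(q_j-r_j^2)/V$. Since also $|\zeta_j|\ge\Im z$, we have
\begin{equation}\label{eq:zr}
z=1+\lambda+V+\frac{\lambda-\sum_jr_j^2}V,\qquad\xi_q(z)=V+r_1,\qquad|r_j|\le p_j\Big(1+\frac1{\Im z}\Big).
\end{equation}
Fix $w\in\C^+$ and take $z=1+\lambda+\sqrt\lambda\,w$. All limits below are along the given sequence and are uniform in $q\in(0,p_1)$. As $\lambda_2\le p_1\lambda$,
\[
\frac1\lambda\sum_j|r_j|^2\le\frac{2\lambda_2}\lambda+\frac{2p_1}{\lambda(\Im w)^2}\longrightarrow0.
\]
Moreover, $\Im V\ge\sqrt\lambda\,\Im w$, so \eqref{eq:zr} gives $V/\sqrt\lambda+\sqrt\lambda/V\to w$. The map $v\mapsto v+1/v$ is a conformal bijection from $\C^+$ onto $\C\setminus\{x\in\R:|x|\ge2\}$. Denoting its inverse by $U$, we conclude that $V/\sqrt\lambda$ and $\xi_q(z)/\sqrt\lambda$ both tend to $U(w)$. Since $q/\lambda\to0$, this implies
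\[
L_q(\xi_q(z))=-\frac q\lambda\big(U(w)^{-2}+o(1)\big).
\]
Thus \eqref{eq:flow} gives
\[
\frac\lambda{\lambda_2}\,H(1+\lambda+\sqrt\lambda\,w)\longrightarrow-\frac1{2U(w)^2}.
\]
By \eqref{eq:WH} and Fatou's lemma, for every $y>0$,
\[
\liminf\frac{\sqrt\lambda}{\lambda_2}\,\dW(\mu,\Pi_\lambda)\ge\frac1{2\pi}\int_{-2}^2\big|\Im\big(U(x+iy)^{-2}\big)\big|\,dx.
\]
We let $y\downarrow0$ and apply Fatou's lemma again. Since $U(2\cos\theta)=e^{i\theta}$ for $0<\theta<\pi$, the lower limit is at least
\[
\frac1\pi\int_0^\pi|\sin2\theta|\sin\theta\,d\theta=\frac4{3\pi}.
\]
This proves \eqref{eq:asymp}.\qed

\subsection{Proof of Corollaries \ref{cor:exponent} and \ref{cor:general}}
The first assertion of Corollary \ref{cor:exponent} is immediate from \eqref{eq:main}. Since $p_k\le\lambda$, we have $\lambda_2/\sqrt\lambda\le\sum_kp_k^{3/2}$, so \eqref{eq:GJ} holds with the constant $8/(3\pi)$. By \eqref{eq:single}, neither this constant nor the exponent can be improved.

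For Corollary \ref{cor:general} we follow the reduction in \cite{GJ}. Let $a_k$ have distribution $\mu_k$ and put $a_k':=\mathbf 1_{\{1\}}(a_k)$, which has distribution $\beta_{p_k}$. Realizing the pairs $(a_k,a_k')$ freely, we obtain
\[
\dW(\mu_1\boxplus\cdots\boxplus\mu_n,\mu)\le\sum_{k=1}^n\tau[|a_k-a_k'|]=\sum_{k=1}^n\int_{\R\setminus\{0,1\}}|x|\,\mu_k(dx).
\]
It remains to add the upper bound in \eqref{eq:main}.\qed

\appendix
\section{Technical lemmas}

This appendix concerns the function $J_m$ of \eqref{eq:J}, with $A,C,P$ as in \eqref{eq:ACP}. The first lemma evaluates the integral that arises when all the parameters are equal. The other two show that this case is extremal.

\begin{lemma}\label{lem:identity}
For every $m\ge0$,
\[
\int_0^1q\,J_m(q,mq^2)\,dq=\frac2{3\sqrt{1+m}}.
\]
\end{lemma}

\begin{proof}
Set $v:=(C-q^2P)/A^2$. By \eqref{eq:ACPid}, $PC=A^2(1-v)$, and hence
\[
P\Big(1+\frac{mq^2}C\Big)-m=\frac{A^2}C\big(1-(1+m)v\big).
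\]
With $t=q\tan\theta$ we have $q\,dt/C=d\theta$, so the integral equals
\[
\int_0^{\pi/2}\int_0^1\big[1-(1+m)v\big]_+\,dq\,d\theta.
\]
The quantity $r:=\sqrt C/A$ satisfies
\[
\frac1r=\cos\theta+q\,\frac{\sin^2\theta}{\cos\theta},\qquad r^2=1-(1-v)\sin^2\theta.
\]
Fix $\theta\in(0,\pi/2)$. As $q$ increases from $0$ to $1$, $r$ decreases from $1/\cos\theta$ to $\cos\theta$. Hence $v$ decreases from a value greater than $1$ to $0$, and $|\partial q/\partial v|=\cos\theta/(2r^3)$. For $0<v<1$,
\[
\int_0^{\pi/2}\frac{\cos\theta\,d\theta}{2\big(1-(1-v)\sin^2\theta\big)^{3/2}}=\frac1{2\sqrt v}.
\]
The integral is therefore
\[
\int_0^{1/(1+m)}\big(1-(1+m)v\big)\frac{dv}{2\sqrt v}=\frac2{3\sqrt{1+m}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:monotone}
The function $J_m$ is continuously differentiable. On the convex set $\Omega:=\{(q,b):0<q<1,\ 0\le b\le mq\}$ it satisfies
\[
\partial_bJ_m\ge0,\qquad\partial_qJ_m\ge\min\big\{1,\ (\tfrac32+3m)(1-q)\big\}\,\partial_bJ_m.
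\]
\end{lemma}

\begin{proof}
Let $h:=P(1+b/C)-m$. This is a nonzero rational function of $t$, so it has finitely many zeros. By dominated convergence, $J_m$ is $C^1$, and its partial derivatives are the integrals of those of $h/A^2$ over $\{h>0\}$.

Let $(q,b)\in\Omega$. On $\{h>0\}$ we have $0<P\le C$, and so $\partial_bJ_m\ge0$. Put $\varepsilon:=1-q$ and $\sigma:=\varepsilon+m-b/q\ge\varepsilon$. By \eqref{eq:ACPid},
\begin{equation}\label{eq:h}
\frac hA=1-\frac\sigma A-\frac{b\varepsilon}{qC},
\end{equation}
which is strictly increasing in $t$.

Suppose first that $h<0$ at $t=0$. Taking $A$ as the variable of integration, we have
\[
J_m(q,b)=\int_q^\infty\frac{h_+\,dA}{2A^2\sqrt{A-q}},\qquad P=A-1+q,\qquad C=A-q(1-q).
\]
The integrand vanishes near the lower endpoint, also for nearby values of $(q,b)$. At fixed $A$, the factor $(A-q)^{-1/2}$ increases with $q$, and on $\{h>0\}$,
\[
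\partial_qh=1+b\,\frac{C+(1-2q)P}{C^2}\ge1\ge\frac PC=\partial_bh.
\]
Thus $\partial_qJ_m\ge\partial_bJ_m$.

Suppose next that $h\ge0$ at $t=0$. Then \eqref{eq:h} gives $\varepsilon\le\sigma\le q$, so $\varepsilon\le1/2$. Also $h>0$ for every $t>0$. The partial derivatives of $J_m$ at $(q,b)$ are therefore those of
\[
\int_0^\infty\frac h{A^2}\,dt=\frac\pi2\Big(\frac32q^{-1/2}-\frac{1+m}2q^{-3/2}+b\Big(\frac32q^{-5/2}-q^{-3}\Big)\Big).
\]
Here we used \eqref{eq:h} and $q\varepsilon/(AC)=1/C-1/A$. Differentiating, and using $q^{-1/2}-1\ge\varepsilon/2$ and $\varepsilon\le1/2$, we get
\begin{align*}
\frac2\pi q^{5/2}\,\partial_bJ_m&=\frac32-q^{-1/2}\le\frac12,\\
\frac2\pi q^{5/2}\,\partial_qJ_m&=\frac34\varepsilon+\frac34\Big(m-\frac bq\Big)+\frac{3b}q\big(q^{-1/2}-1\big)\ge\frac34\varepsilon+\frac32m\varepsilon.
\end{align*}
Hence $\partial_qJ_m\ge(\frac32+3m)\varepsilon\,\partial_bJ_m$.
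\end{proof}

\begin{lemma}\label{lem:comparison}
Let $1=p_1\ge\cdots\ge p_n>0$ and $m:=\lambda-1$. With $q_j$ and $n_q$ as in Step I, and $B(q)$ as in \eqref{eq:B},
\[
\int_0^1n_q\,q\,J_m(q,B(q))\,dq\le\frac23\,\frac{\lambda_2}{\sqrt\lambda}.
\]
\end{lemma}

\begin{proof}
Define $x=x(q)\ge0$ by $\lambda_2x^2=\sum_jq_j^2$. This is an increasing bijection of $[0,1]$, and $n_q\,q\,dq=\lambda_2\,x\,dx$. By Lemma \ref{lem:identity}, it suffices to prove that, for $0<q<1$ and $b=B(q)$,
\begin{equation}\label{eq:pointwise}
J_m(q,b)\le J_m(x,mx^2).
\end{equation}
Since $p_jq\le q_j\le p_j$ and $q_1<p_1$, we have $q\le x<1$. Since $q_j^2\le p_jq$, we have $b\le mq$. Both points in \eqref{eq:pointwise} thus lie in $\Omega$. If $b\le mx^2$, then \eqref{eq:pointwise} holds because both partial derivatives of $J_m$ are nonnegative on $\Omega$.

Assume that $b>mx^2=\sum_{j\ge2}p_jx^2$. As $q\le x$, some $j\ge2$ satisfies $q_j^2>p_jx^2$, and hence $q_j>x^2$. Therefore
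\begin{equation}\label{eq:mq}
m>x^2,\qquad q>x^2.
\end{equation}
For every $j$ we have
\[
(1+q)(q_j^2-p_jq^2)_+\le q_j^2-p_j^2q^2.
\]
Indeed, for $p_j\ge q$ this reads $(1+q)(1-p_j)\le1-p_j^2$. For $p_j<q$ it follows from $p_j^2-p_jq^2\le p_j^2(1-q)$. Both sides vanish for $j=1$, so summing over $j$ gives $(1+q)(b-mq^2)\le\lambda_2(x^2-q^2)$. Using $\lambda_2\le1+m$ and \eqref{eq:mq}, we deduce
\[
0<b-mx^2\le(x^2-q^2)\,\frac{1-mq}{1+q}\le(x-q)(1-x^4).
\]
The segment from $(q,b)$ to $(x,mx^2)$ therefore has slope $-c$, where $0<c\le1-x^4\le1$. It lies in $\Omega$, and its first coordinate is at most $x$. Finally, by $x\le(1+x^2)/2$ and \eqref{eq:mq},
\[
c\le(1-x)(1+x+x^2+x^3)\le(1-x)\big(\tfrac32+\tfrac52x^2\big)\le(1-x)\big(\tfrac32+3m\big).
\]
Lemma \ref{lem:monotone} now gives $\partial_qJ_m-c\,\partial_bJ_m\ge0$ along the segment, which proves \eqref{eq:pointwise}.
\end{proof}

\end{document}
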